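# A short proof of the validity of the sales-based formulation for omnichannel assortment optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Retailing; Omnichannel; Assortment optimization; Mixed integer linear programming

## Abstract

Vasilyev, Maier and Seifert showed that assortment optimization under their two-channel attraction model is equivalent to a sales-based mixed integer linear program. Their proof has two parts: a feasibility check, which is left to the reader, and an analysis of optimal solutions. We replace both by one calculation. Once the assortments are fixed and sales are measured in suitable units, the constraints can be solved explicitly. The solutions form a box whose upper corner is the demand predicted by the model. The proof is self-contained, uses only the parameter assumptions of the original formulation, and allows unit profits of either sign.

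## 1. Introduction

An omnichannel retailer cannot plan its assortments one channel at a time, because a customer who misses a product in the store may buy it online, and vice versa. Vasilyev, Maier, & Seifert (2023) capture this behavior with the multichannel attraction model (MAM). Expected profit under the MAM is a sum of ratios whose numerators are quadratic in the assortment decisions. Their main theorem states that it can nevertheless be maximized by a compact linear model with binary variables, the sales-based mixed integer linear program (SBMILP).

The contribution of this paper is a simpler proof of that theorem, for the same program with the same constants. We fix the assortments and divide each sales variable by the value it should take when the corresponding purchase is possible. The three large constants of the program then become factors that are visibly at least one, and nothing else about them matters. The rescaled system is solved in a few lines. This gives both directions of the equivalence at once, with no separate feasibility check and no reasoning about the structure of optimal solutions. The original proof is also elementary, so the gain lies in the amount that has to be verified.

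Section 2 reviews related work and identifies the ideas we borrow. Section 3 recalls the model, Section 4 states the theorem, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Theoretical background and related literature

### 2.1. Linear formulations of attraction models

Charnes & Cooper (1962) linearized a ratio by treating the reciprocal of its denominator as a variable. Gallego, Ratliff, & Shebalov (2015) introduced the general attraction model and a sales-based linear program for it. The balance and scale constraints of the SBMILP descend from that program.

Glover & Woolsey (1974) and Glover (1975) gave linear descriptions of products involving binary variables. Bront, Méndez-Díaz, & Vulcano (2009) and Méndez-Díaz, Miranda-Bront, Vulcano, & Zabala (2014) used such "big-M" constraints for mixtures of logit models. Şen, Atamtürk, & Kaminsky (2018) review these formulations and derive their constants from global and conditional bounds on the reciprocal denominator. We read the constants of the SBMILP in the same way.

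### 2.2. The omnichannel formulation

The only earlier proof of the theorem known to us is that of Vasilyev et al. (2023, Appendix D). Its first part states that the sales generated by any pair of assortments are feasible, and leaves the substitution into the five families of constraints to the reader. Its second part takes an optimal solution and recovers from it the no-purchase, same-channel and cross-channel sales in turn. The last of these steps tacitly uses positive unit profits.

We retain one step of that argument, which is also standard in the literature above: the big-M constraints make the sales of offered products proportional to their attractiveness, and the balance constraint fixes the common factor. What we add is the assortment-dependent normalization. In these units, the same calculation that derives the solution also shows that it is feasible.

## 3. Multichannel attraction model

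We use the notation of Vasilyev et al. (2023). The products are $\mathcal N=\{1,\dots,n\}$, the channels are $\mathcal C=\{1,2\}$, and $\bar c$ is the channel other than $c$. We identify a pair of assortments $S_1,S_2\subseteq\mathcal N$ with the binary vector $z$ for which $S_c=\{j:z_{cj}=1\}$.

Customers of type $c$ prefer channel $c$, and their expected number is $\Lambda^{(c)}$. They assign attractiveness $v_0^{(c)}$ to buying nothing and $v_j^{(c)}$ to buying product $j$ in channel $c$. If $j$ is absent from that channel, it keeps a shadow attractiveness $u_j^{(c)}+w_j^{(c)}$, of which $u_j^{(c)}$ is directed to channel $\bar c$. Throughout,

$$
\Lambda^{(c)},\ v_0^{(c)},\ v_j^{(c)},\ u_j^{(c)}>0,\qquad w_j^{(c)}\ge 0,\qquad u_j^{(c)}+w_j^{(c)}\le v_j^{(c)}. \tag{1}
$$

The strict inequalities are needed to write down the SBMILP, which divides by these quantities. Put

$$
\tilde v_0^{(c)}=v_0^{(c)}+\sum_{i\in\mathcal N}\big(u_i^{(c)}+w_i^{(c)}\big)>0,\qquad
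\tilde v_j^{(c)}=v_j^{(c)}-u_j^{(c)}-w_j^{(c)}\ge 0 .
$$

When channel $c$ offers $S$, the expected number of type-$c$ customers per unit of attractiveness is

$$
s_c(S)=\frac{\Lambda^{(c)}}{v_0^{(c)}+\sum_{k\in S}v_k^{(c)}+\sum_{i\in\mathcal N\setminus S}\big(u_i^{(c)}+w_i^{(c)}\big)}
=\frac{\Lambda^{(c)}}{\tilde v_0^{(c)}+\sum_{k\in S}\tilde v_k^{(c)}}. \tag{2}
$$

The MAM specifies the expected demand for product $j$ in channel $c$ as

$$
d_{cj}(z)=z_{cj}\Big[v_j^{(c)}s_c(S_c)+(1-z_{\bar cj})\,u_j^{(\bar c)}s_{\bar c}(S_{\bar c})\Big]. \tag{3}
$$

The two terms count customers of type $c$ and customers who switch from channel $\bar c$. The overall choice probability is $\pi_{cj}(S_c,S_{\bar c})=d_{cj}(z)/(\Lambda^{(1)}+\Lambda^{(2)})$.

## 4. Assortment optimization problem

Given unit profits $r_{cj}$, the retailer solves

$$
\max_{S_1,S_2\subseteq\mathcal N}\ \sum_{c\in\mathcal C}\sum_{j\in\mathcal N}r_{cj}\,\pi_{cj}(S_c,S_{\bar c}). \tag{4}
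$$

In the SBMILP, the variables $x_{cj}^{(c)}$ and $x_{\bar cj}^{(c)}$ represent sales of product $j$ to type-$c$ customers in channels $c$ and $\bar c$. With constraints imposed for all $c\in\mathcal C$ and $j\in\mathcal N$, the program is

$$
\max_{x,z}\ \sum_{c\in\mathcal C}\sum_{j\in\mathcal N}r_{cj}\big(x_{cj}^{(c)}+x_{cj}^{(\bar c)}\big) \tag{5a}
$$

$$
\text{s.t.}\quad \frac{\tilde v_0^{(c)}}{v_0^{(c)}}x_{c0}^{(c)}+\sum_{k\in\mathcal N}\frac{\tilde v_k^{(c)}}{v_k^{(c)}}x_{ck}^{(c)}=\Lambda^{(c)}, \tag{5b}
$$

$$
\frac{x_{cj}^{(c)}}{v_j^{(c)}}+\frac{x_{\bar cj}^{(c)}}{u_j^{(c)}}\le\frac{x_{c0}^{(c)}}{v_0^{(c)}}, \tag{5c}
$$

$$
\frac{x_{c0}^{(c)}}{v_0^{(c)}}-\frac{x_{cj}^{(c)}}{v_j^{(c)}}\le\frac{\Lambda^{(c)}}{\tilde v_0^{(c)}}(1-z_{cj}), \tag{5d}
$$

$$
x_{cj}^{(c)}\le H_j^{(c)}z_{cj}, \tag{5e}
$$

$$
x_{\bar cj}^{(c)}\le K_j^{(c)}x_{\bar cj}^{(\bar c)}, \tag{5f}
$$

$$
x_{c0}^{(c)},\,x_{cj}^{(c)},\,x_{\bar cj}^{(c)}\ge0,\qquad z_{cj}\in\{0,1\}. \tag{5g}
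$$

The constants are those of Vasilyev et al. (2023). In the notation (2), they read

$$
\frac{\Lambda^{(c)}}{\tilde v_0^{(c)}}=s_c(\varnothing),\qquad
H_j^{(c)}=v_j^{(c)}s_c(\{j\}),\qquad
K_j^{(c)}=\frac{u_j^{(c)}s_c(\varnothing)}{v_j^{(\bar c)}s_{\bar c}(\mathcal N)}. \tag{6}
$$

**Theorem 1** (Vasilyev et al., 2023, Theorem 1). *Under assumptions (1), and for any real unit profits $r_{cj}$, the optimal value of (5) is $\Lambda^{(1)}+\Lambda^{(2)}$ times the optimal value of (4).*

The proof is given in Appendix A.

**Remark 1.** For nonnegative profits, the proof establishes the equality separately for each $z$. The theorem therefore remains true if both problems are restricted to the same nonempty family of assortment pairs. For profits of either sign, it suffices that this family be closed under removing products. Shelf-space constraints with nonnegative coefficients and capacities are an example.

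**Remark 2.** If some $u_j^{(c)}$ is zero, one can fix $x_{\bar cj}^{(c)}=0$ and omit its term from (5c). The proof still applies, with the variable $b_{cj}$ below omitted, because the corresponding term of (3) vanishes.

## 5. Conclusions

For fixed assortments, the SBMILP determines same-channel sales exactly and lets each cross-channel sale vary independently between zero and its value under the MAM. Its three large constants are valid for one common reason: enlarging an assortment cannot increase the number of customers per unit of attractiveness.

## Appendix A. Proof of Theorem 1

Fix any binary $z$, with assortments $S_1,S_2$, and rescale the continuous variables by positive factors:

$$
\big(x_{c0}^{(c)},\ x_{cj}^{(c)},\ x_{\bar cj}^{(c)}\big)
=s_c(S_c)\,\big(v_0^{(c)}t_c,\ v_j^{(c)}a_{cj},\ u_j^{(c)}b_{cj}\big).
$$

By (2) and (6), constraints (5b)–(5f) become, in the same order, the following system in $t,a,b\ge0$:

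$$
\tilde v_0^{(c)}t_c+\sum_k\tilde v_k^{(c)}a_{ck}=\tilde v_0^{(c)}+\sum_k\tilde v_k^{(c)}z_{ck}, \tag{A.1}
$$

$$
a_{cj}+b_{cj}\le t_c, \tag{A.2}
$$

$$
t_c-a_{cj}\le\frac{s_c(\varnothing)}{s_c(S_c)}\,(1-z_{cj}), \tag{A.3}
$$

$$
a_{cj}\le\frac{s_c(S_c\cap\{j\})}{s_c(S_c)}\,z_{cj}, \tag{A.4}
$$

$$
b_{cj}\le\frac{s_c(\varnothing)}{s_c(S_c)}\cdot\frac{s_{\bar c}(S_{\bar c})}{s_{\bar c}(\mathcal N)}\,a_{\bar cj}. \tag{A.5}
$$

In (A.4) we wrote $S_c\cap\{j\}$ for $\{j\}$, since the two sets differ only when $z_{cj}=0$. By (2), each $s_c$ is nonincreasing under inclusion, so **every fraction in this system is at least one**.

If $z_{cj}=0$, then (A.4) gives $a_{cj}=0$. If $z_{cj}=1$, then (A.2) and (A.3) give $a_{cj}=t_c$. The left side of (A.1) is therefore $t_c$ times its positive right side, which forces $t_c=1$ and $a=z$. At these values (A.1), (A.3) and (A.4) hold, while (A.2) and (A.5) read $b_{cj}\le1-z_{cj}$ and $b_{cj}\le Mz_{\bar cj}$ with $M\ge1$. Hence the solutions are exactly

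$$
t_c=1,\qquad a_{cj}=z_{cj},\qquad 0\le b_{cj}\le(1-z_{cj})\,z_{\bar cj}.
$$

Undoing the scaling and comparing with (3), we obtain

$$
0\le x_{cj}^{(c)}+x_{cj}^{(\bar c)}\le d_{cj}(z), \tag{A.6}
$$

and all the upper bounds are attained together by taking every $b_{cj}$ maximal. If the profits are nonnegative, the best objective value for this $z$ is thus $\sum_{c,j}r_{cj}d_{cj}(z)$, and maximizing over $z$ proves the theorem.

If some profits are negative, every value $\sum_{c,j}r_{cj}d_{cj}(z)$ is still attained, so only the upper bound needs an argument. Given a feasible $(x,z)$, obtain $z'$ from $z$ by setting $z'_{cj}=0$ wherever $r_{cj}<0$. For those pairs, $d_{cj}(z')=0$. For all other pairs, $d_{cj}(z')\ge d_{cj}(z)$, because the bracket in (3) is nonincreasing in $z$. By (A.6), the objective at $(x,z)$ is then at most $\sum_{c,j}r_{cj}d_{cj}(z')$, term by term. ∎
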